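# Exact almost sure rates in pointwise density estimation and the price of unknown regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best almost sure rate, with its exact constant, for estimating a density on $\mathbb R^d$ at a point where it is positive and has pointwise Hölder regularity $\rho$. The rate is $(\ln\ln n/n)^{\rho/(2\rho+d)}$. We then let $\rho$ be unknown in a set $\mathcal R$, bounded away from $0$ and $\infty$, whose closure contains no even integer except possibly its maximum. Adaptation leaves the rate unchanged. Its cost is a factor in the sample size, and the infimum of this factor over all estimators is one plus the packing dimension of $\mathcal R$. Thus a countable set costs nothing and an interval costs exactly half of the sample. The lower bounds hold for all estimators based on independent observations. The upper bounds also hold under sufficiently fast polynomial strong mixing with locally bounded joint densities.

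*AMS Subject Classifications:* 60F15, 62G07, 62G20, 28A78.

*Key words and phrases:* almost sure rate, adaptive estimation, exact constant, strong mixing, packing dimension.

## 1. Introduction

Doukhan, Klesov and Lang [5] use the maximal inequalities of Móricz and the strong law of Fazekas and Klesov to pass from moment bounds to almost sure rates. For a kernel estimator of a density of regularity $\rho$ at a given point, they state the rate $n^{-\rho/(2\rho+d)}\ln^{\varepsilon}n$, $\varepsilon>1/p$. This uses a bound on the $p$-th moment and a bandwidth that depends on $\rho$. Two questions remain. How much of the logarithm is unavoidable, whatever the estimator? And what is lost when $\rho$ is unknown?

Take the point of interest to be the origin, and put
$$[f]_\rho=\inf_P\ \limsup_{z\to0}\frac{|f(z)-P(z)|}{|z|^\rho},$$
where $P$ runs over the polynomials of degree less than $\rho$ with $P(0)=f(0)$. This is finite under the Hölder condition of [5]. An *estimator* is a sequence of measurable functions $\hat f_n$ of the observations $X_1,\dots,X_n$. We write $\gamma=\gamma(\rho)=2\rho/(2\rho+d)$ and
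$$\mathcal E_\rho=\limsup_{n\to\infty}\Big(\frac n{\ln\ln n}\Big)^{\gamma/2}|\hat f_n-f(0)|,\qquad C_\rho(L,v)=\kappa_\rho L^{1-\gamma}(2v)^{\gamma/2}.$$
The constant $\kappa_\rho$ is defined in Section 2.

The *price* $\pi_\rho$ of an estimator at $\rho$ is the infimum of the numbers $\pi$ such that
$$\mathcal E_\rho\le C_\rho\big([f]_\rho,\pi f(0)\big)\quad\text{a.s.}\tag{1}$$
for independent observations from every density with $f(0)>0$ and $[f]_\rho<\infty$. Price $\pi$ gives the same bound as price $1$ with $n/\pi$ observations.

We prove that for every $\rho>0$ the smallest possible price is $1$. Next, let $\mathcal R\subset(0,\infty)$ be bounded away from $0$ and $\infty$, with no even integer in its closure except possibly $\sup\mathcal R$. Our main result is
$$\inf_{\text{estimators}}\ \sup_{\rho\in\mathcal R}\pi_\rho=1+\dim_P\mathcal R,\tag{2}$$
where $\dim_P$ is the packing dimension. The estimators we construct satisfy the same bounds for stationary strongly mixing observations. For this we need $\alpha_k=O(k^{-a})$ with $a>\max(2,1+d/\inf\mathcal R)$, and joint densities that are bounded near the origin.

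The upper rate for known $\rho$ is classical for independent data. It follows from the law of the iterated logarithm for kernel estimators (Hall [10]), and Dony and Einmahl [4] give bounds of this order uniformly in the bandwidth. Lower bounds involving $\ln\ln n$ were obtained by Farrell [8], Kirichenko and Grünwald [13], and Duchi and Haque [6]. They concern sequential tests, or risks and confidence statements that are uniform in time. Our kernels are of the type found by Sacks and Ylvisaker [18]. The link between exact constants and optimal recovery comes from Donoho [3] and Korostelev [14].

For the mean squared error, pointwise adaptation costs a power of $\ln n$ (Lepski [15], Brown and Low [1]), and Lepski and Spokoiny [16] found exact constants in that setting. Cai and Low [2] showed that the loss can disappear when the error is measured in probability. To our knowledge, neither the optimal almost sure constant over all estimators nor a formula like (2) was known.

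Three ideas are borrowed. The comparison of confidence intervals goes back to [15] and to Goldenshluger and Nemirovski [9]. The truncated second moment argument is standard in adaptive testing [11, 19]. Packing dimension enters here much as it does for the limsup random fractals of Khoshnevisan, Peres and Xiao [12].

The new feature of our estimator is a memory. A comparison of intervals at a single sample size pays for the noise twice: once in the width of an interval, and once in the position of its centre. We record the bandwidths that have recently been found to be biased. The double payment is then possible only when a bias appears for the first time, and such times are so sparse that the noise is negligible at all of them.

## 2. Basic results

**Notation.** The norm $|\cdot|$ is Euclidean and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^d)$. The letters $c,C$ denote positive constants that may change from line to line.

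We use the following description of packing dimension [7, Chapter 3]. The number $\dim_PE$ is the infimum of those $D$ for which $E$ is a countable union of bounded sets of upper box dimension at most $D$. The packing dimension of a countable union is the supremum of the dimensions.

We also use Rio's coupling lemma [17, Lemma 5.2]. Let $\xi$ take values in an interval of length $l$, and let $\mathcal A$ be a $\sigma$-algebra. With the help of an independent uniform variable, one can construct $\xi^*$, distributed as $\xi$ and independent of $\mathcal A$, such that
$$\mathbb E|\xi-\xi^*|\le4l\,\alpha(\mathcal A,\sigma(\xi)).$$

**Lemma 1.** *Let $m\ge0$ be an integer and $2m<\rho\le2m+2$. There is an even polynomial $P_\rho$ of degree at most $2m$ such that the kernel*
$$K_\rho(z)=\operatorname{sgn}P_\rho(z)\,\big(|P_\rho(z)|-|z|^\rho\big)_+$$
*satisfies $\int K_\rho Q=Q(0)$ for all polynomials $Q$ of degree at most $2m+1$. With $V_\rho=\int K_\rho^2$ and $B_\rho=\int|K_\rho(z)||z|^\rho dz$, we have*
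$$K_\rho(0)=P_\rho(0)=B_\rho+V_\rho,\qquad |K_\rho(z)-P_\rho(z)|\le|z|^\rho.$$
*On $(2m,2m+2]$ the map $\rho\mapsto K_\rho$ is continuous for the uniform norm, and the supports are locally uniformly bounded.*

**Proof.** On the space of even polynomials of degree at most $2m$, consider the concave differentiable function
$$\Psi_\rho(P)=P(0)-\tfrac12\int\big(|P(z)|-|z|^\rho\big)_+^2dz.$$
We have $\Psi_\rho(0)=0$ and $\Psi_\rho(P)\le P(0)-\frac14\int_{|z|\le1}P^2+C$. So a maximizer $P_\rho$ exists and is bounded uniformly in $\rho$.

The first order condition gives $\int K_\rho Q=Q(0)$ for even $Q$ of degree at most $2m$, and the identity holds for odd $Q$ by symmetry. Taking $Q=P_\rho$ gives $P_\rho(0)=V_\rho+B_\rho$.

On the nonempty open set $\{K_\rho\ne0\}$, the integrand is strictly convex in the value $P(z)$ near $P_\rho(z)$. Any other maximizer therefore agrees with $P_\rho$ on that set, and so equals $P_\rho$. Uniqueness, boundedness and the joint continuity of $\Psi_\rho(P)$ give the continuity of $P_\rho$. The remaining claims follow from the formula for $K_\rho$. ∎

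We define
$$\kappa_\rho=K_\rho(0)\,V_\rho^{-\gamma/2}.$$

**Example 1.** For $\rho\le2$ the polynomial $P_\rho$ is constant. If $v_d$ is the volume of the unit ball, then
$$\kappa_\rho=\left(\frac{(d+\rho)(d+2\rho)}{2\rho^2v_d}\right)^{\rho/(2\rho+d)}.$$

The lower bounds use smooth perturbations that resemble $K_\rho$.

**Lemma 2.** *Let $\rho>0$ and $0<\delta<1$. There are a function $g\in C_c^\infty(\mathbb R^d)$ with $\int g=0$ and a polynomial $P$ of degree less than $\rho$ such that $g=P$ near $0$ and*
$$\sup_{z\ne0}\frac{|g(z)-P(z)|}{|z|^\rho}<1,\qquad g(0)\|g\|_2^{-\gamma}>(1-\delta)\kappa_\rho.\tag{3}$$
*If $\rho$ is not an even integer, the same $g$ and $P$ work for all exponents close to $\rho$. Moreover:*

1. *If $G=Lh^\rho g(\cdot/h)$ with $L>0$, then $G(0)\ge(1-\delta)\kappa_\rho L^{1-\gamma}\|G\|_2^\gamma$.*
2. *If $h_k\downarrow0$, $h_{k+1}/h_k\to0$ and $|a_k|\le Lh_k^\rho$, then $F=\sum_ka_kg(\cdot/h_k)$ satisfies $[F]_\rho\le L$.*

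**Proof.** The function $\psi=(K_\rho-P_\rho)/|z|^\rho$ is bounded by $1$ and smooth outside a ball. Approximate it in $L^2$ by a smooth $\psi_1$ that is bounded by $1$, vanishes near $0$, and equals $\psi$ outside a fixed larger ball. Then $g_1=P_\rho+|z|^\rho\psi_1$ belongs to $C_c^\infty$, is close to $K_\rho$ in $L^2$, and has the same value at $0$.

Let $\chi$ be a smooth probability density supported in $\{1\le|z|\le2\}$, and put $g_2=g_1-(\int g_1)M^{-d}\chi(\cdot/M)$. For large $M$ the correction is small in $L^2$, and $|g_2-P_\rho|\le|z|^\rho$ still holds because $\deg P_\rho<\rho$. Multiplying $g_2$ and $P_\rho$ by a constant slightly below $1$ gives (3). Both inequalities in (3) are open conditions on the exponent away from the even integers.

Assertion 1 follows from $\|G\|_2=Lh^{\rho+d/2}\|g\|_2$.

For assertion 2, the series $\sum a_kP(\cdot/h_k)$ converges to a polynomial $Q$ of degree less than $\rho$, with $Q(0)=F(0)$. Writing $\varphi=|g-P|/|z|^\rho$, we get
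$$|F(z)-Q(z)|\le L|z|^\rho\sum_k\varphi(z/h_k).$$
Here $\varphi\le1$, $\varphi(z)=0$ for $|z|\le c$, and $\varphi(z)\le C|z|^{-c}$. Let $k(z)$ be the first index with $|z|>ch_k$. The earlier terms vanish and the term $k(z)$ is at most $1$. The later terms add up to at most $C\sum_{k>k(z)}(h_k/h_{k(z)})^c$, which tends to $0$ as $z\to0$. ∎

**Remark 1.** The function $F$ also satisfies the ordinary Hölder condition of order $\rho$. Let $r$ be the integer with $r<\rho\le r+1$. Then $F\in C^r$. The derivatives of $g$ of order $r+1$ are supported in an annulus, so those of $F$ are $O(|z|^{\rho-r-1})$. Integration along segments shows that the derivatives of order $r$ are $(\rho-r)$-Hölder. Hence the densities in our lower bounds have the regularity assumed in [5].

## 3. Partial sums

We work with two assumptions.

**(A1)** The density $f$ satisfies $f(0)>0$ and $[f]_\rho<\infty$.

**(A2)** The sequence $(X_i)$ is stationary with marginal density $f$, and its strong mixing coefficients satisfy $\alpha_k=O(k^{-a})$. The pairs $(X_1,X_{1+k})$ have densities that are bounded near $(0,0)$, uniformly in $k\ge1$.

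Under (A1), independent observations satisfy (A2) for every $a$.

**Proposition 1.** *Let $0<\gamma_0<1$ and $c_0,M>0$. Assume (A1), and (A2) with $a>\max(2,2/\gamma_0-1)$. The following holds for all large $n$. Let $K$ be bounded by $M$ and supported in $\{|z|\le M\}$, with $V=\int K^2\ge1/M$. Let $n^{\gamma_0-1}\le h^d\le n^{-c_0}$ and $0\le y\le(\ln n)^{1/4}$. Then*
$$\mathbb P\Big(\Big|\sum_{i=1}^n\big(K(X_i/h)-\mathbb EK(X_i/h)\big)\Big|>y\sqrt{nh^df(0)V}\Big)\le3e^{-y^2/2}.$$

**Proof.** We may assume $y\ge1$. Let $\xi_i$ denote the summands, and put $N=nh^d\ge n^{\gamma_0}$. By (A1), $\mathbb E\xi_1^2=h^d(f(0)V+O(n^{-c}))$. By (A2), and since $a>2$,
$$\sum_{k\ge1}|\mathbb E\xi_1\xi_{1+k}|\le C\sum_{k\ge1}\min(h^{2d},k^{-a})\le Ch^{2d(1-1/a)}\le Ch^dn^{-c}.$$
So the sum of the $\xi_i$ over any index set $S$ has variance at most $|S|h^df(0)V(1+O(n^{-c}))$.

Divide $\{1,\dots,n\}$ into long blocks of length $p=\lfloor n^{\gamma_0/2-\delta}\rfloor$, separated by gaps of length $q=\lfloor n^{\gamma_0/2-2\delta}\rfloor$. Here $\delta>0$ is small. The gaps and the remainder contain $O(n^{1-\delta})$ indices. By Chebyshev's inequality, their contribution is at most $n^{-c}\sqrt N$ outside an event of probability $O(n^{-c})$.

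Apply Rio's lemma successively to replace the sums over the long blocks by independent copies. The expected total error is at most $Cn\alpha_q$. Since $1-a\gamma_0/2<\gamma_0/2$, this is $O(n^{-c}\sqrt N)$ when $\delta$ is small. By Markov's inequality, the error is also at most $n^{-c}\sqrt N$ outside an event of probability $O(n^{-c})$.

The independent copies are bounded by $Cp\le Cn^{-\delta}\sqrt N$. Bernstein's inequality therefore bounds the required probability by
$$2\exp\big(-\tfrac12y^2(1-O(n^{-c}))\big)+O(n^{-c}).$$
In the stated range of $y$, this is at most $3e^{-y^2/2}$ for large $n$. ∎

## 4. Functional estimation

In both lower bounds, $f_0$ is a fixed smooth density that equals $1$ on a ball centred at $0$. All perturbations are supported in that ball.

### 4.1. The lower bound for known regularity

**Theorem 1.** *Let $\rho,L,\varepsilon>0$. For every estimator there is a density $f$ with $f(0)>0$ and $[f]_\rho\le L$ such that, for independent observations from $f$,*
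$$\mathcal E_\rho\ge(1-\varepsilon)\,C_\rho(L,f(0))\quad\text{a.s.}$$

**Proof.** Fix a small $\delta>0$ and take $g$ from Lemma 2. Put $n_k=k^{3k}$ and $g_k=Lh_k^\rho g(\cdot/h_k)$, where $h_k$ is determined by
$$n_k\|g_k\|_2^2=2(1-2\delta)\ln k.$$
Then $\ln\ln n_k\sim\ln k$ and $h_{k+1}/h_k\to0$. Choose $k_0$ so large that $\sum_{k\ge k_0}\|g_k\|_\infty\le\delta$. For independent symmetric signs $\omega_k$, let
$$f_\omega=f_0+\sum_{k\ge k_0}\omega_kg_k.$$
This is a density, and $[f_\omega]_\rho\le L$ by Lemma 2. Given $\omega$, draw the $X_i$ independently from $f_\omega$.

Let $f^{(k)}$ be the partial sum of the series up to index $k$. Let $\mathcal F_k$ be generated by $(\omega_i)_{i\le k}$ and $X_1,\dots,X_{n_k}$. We show that the events
$$E_k=\{|\hat f_{n_k}-f^{(k)}(0)|\ge g_k(0)\}\in\mathcal F_k$$
occur infinitely often almost surely.

Let $\mathcal G_k=\mathcal F_{k-1}\vee\sigma(\omega_i:i>k)$. The densities $q=f_\omega-\omega_kg_k$ and $p_\pm=q\pm g_k$ are $\mathcal G_k$-measurable. Put $w_\pm=\mathbb P(\omega_k=\pm1\mid\mathcal G_k)$ and $m=n_k-n_{k-1}$. Whatever the value of $\hat f_{n_k}$, at least one of the two values of $\omega_k$ produces $E_k$. Hence
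$$\mathbb P(E_k\mid\mathcal G_k)\ge\min(w_+,w_-)\int\min(p_+^{\otimes m},p_-^{\otimes m}).\tag{4}$$

Write $\lambda_\pm=\ln(p_\pm^{\otimes m}/q^{\otimes m})$. By Jensen's inequality, the integral in (4) is at least $\exp\mathbb E_q\min(\lambda_+,\lambda_-)$. Since $\int g_k=0$ and $\|g_k\|_\infty\to0$, Taylor's formula gives, uniformly in $\omega$,
$$\mathbb E_q\frac{\lambda_++\lambda_-}2=-(1+o(1))\frac m2\int\frac{g_k^2}q,\qquad\mathbb E_q|\lambda_+-\lambda_-|=O(\sqrt{\ln k}).$$
On the support of $g_k$ we have $q\ge1-\delta$, so $\frac m2\int g_k^2/q\le\frac{1-2\delta}{1-\delta}\ln k$. The integral in (4) is therefore at least $1/k$ for large $k$.

Next, $\ln(w_+/w_-)=\sum_{i\le n_{k-1}}\ln(p_+/p_-)(X_i)$. Given $\omega$, its mean and variance are
$$O(n_{k-1}\|g_k\|_2^2)=O(k^{-3}\ln k).$$
So the events $H_k=\{|\ln(w_+/w_-)|>1\}$ have summable probabilities, and $\sum_k\mathbb P(H_k\mid\mathcal F_{k-1})<\infty$ a.s. Outside $H_k$ we have $\min(w_+,w_-)\ge1/4$. Thus (4) gives, for large $k$,
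$$\mathbb P(E_k\mid\mathcal F_{k-1})\ge\frac{1-\mathbb P(H_k\mid\mathcal F_{k-1})}{4k}.$$
These terms have an infinite sum a.s. By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often.

Finally, $f_\omega(0)-f^{(k)}(0)=o(g_k(0))$. By Lemma 2,
$$\mathcal E_\rho\ge(1-\delta)\,C_\rho(L,1-2\delta)\quad\text{a.s.}$$
By Fubini's theorem this holds for some fixed $\omega$. Since $f_\omega(0)\le1+\delta$, a small $\delta$ gives the theorem. ∎

### 4.2. An adaptive estimator

The set of exponents is subject to the following assumption.

**(A3)** The set $\mathcal R$ is nonempty, with $\rho_-=\inf\mathcal R>0$ and $\rho_+=\sup\mathcal R<\infty$. Its closure contains no even integer, except possibly $\rho_+$.

For example, (A3) holds for every singleton and for every subset of $[\rho_-,2]$.

**Theorem 2.** *Let $\mathcal R$ satisfy (A3) and be a countable union of sets of upper box dimension at most $D$. There is an estimator, depending only on $\mathcal R$, $D$ and $d$, with the following property. If (A1) holds for some $\rho\in\mathcal R$, and (A2) holds with $a>\max(2,1+d/\rho_-)$, then*
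$$\mathcal E_\rho\le C_\rho\big([f]_\rho,(1+D)f(0)\big)\quad\text{a.s.}$$

**Construction.** Only large values of the index $j$ below matter, and the estimator may be defined arbitrarily for small $n$. For $\beta>\rho_+$, we let $K_\beta,V_\beta,B_\beta$ stand for $K_{\rho_+},V_{\rho_+},B_{\rho_+}$.

*Grids.* Put $t_j=e^{\sqrt j}$. Then $t_{j+1}/t_j\to1$, and every power of $j$ is $t_j^{o(1)}$. The $j$-th *epoch* is
$$U_j=j^{-1}\mathbb Z\cap[t_j,t_{j+1}).$$
Write $\mathcal R$ as an increasing union of sets $\mathcal R_m$ of upper box dimension at most $D$. Let $G_{j,m}$ be the set of multiples of $1/(jt_j)$ within distance $j/t_j$ of $\mathcal R_m$. For fixed $m$, we have $|U_j||G_{j,m}|\le t_j^{1+D+o(1)}$. We can therefore choose $m_j\to\infty$ and $\eta_j\to0$, with $\eta_j\ge j^{-1/4}$, so that $G_j=G_{j,m_j}$ satisfies
$$|U_j|\,|G_j|\le t_j^{1+D+\eta_j}.\tag{5}$$

*Kernel estimates.* Put $n(u)=\lceil e^u\ln u\rceil$ and $h(u,\beta)=e^{-u/(2\beta+d)}$, so that $h(u,\beta)^{\beta+d/2}=e^{-u/2}$. Define
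$$T(u,w,\beta)=\frac1{n(u)\,h(w,\beta)^d}\sum_{i=1}^{n(u)}K_\beta\Big(\frac{X_i}{h(w,\beta)}\Big),\qquad T(u,\beta)=T(u,u,\beta).$$
In the $j$-th epoch we use
$$\tau_j=\sqrt{2(1+D+3\eta_j)\max(T(t_j,\rho_-),0)},$$
$$s(u,\beta)=\tau_j\sqrt{V_\beta}\,h(u,\beta)^\beta,\qquad\theta(u,\beta)=\frac{B_\beta}{V_\beta}\,s(u,\beta),$$
and the intervals
$$J(u,\beta)=[T(u,\beta)-s(u,\beta),\ T(u,\beta)+s(u,\beta)].$$

*Memory.* For $w\in U_j$, put $w^+=w+\ln j$. A pair $(w,\beta)\in U_j\times G_j$ is an *alarm* if
$$\Delta(w,\beta):=|T(w^+,w,\beta)-T(w^+,\beta)|>\theta(w,\beta).$$
At time $u\in U_j$, the exponent $\beta$ is *flagged* if there is an alarm $(w,\beta)$ with $w\in U_j$ and $w^+\le u$.

*Output.* Given $n$, let $u$ be the largest point of $\bigcup_jU_j$ with $n(u)\le n$, and let $U_j$ be its epoch. Then $e^{-u}\sim\ln\ln n/n$. Let $\hat\beta$ be the largest point of $G_j$ that is smaller than all flagged exponents, or $\min G_j$ if there is no such point.

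Start from the value $T(u,\hat\beta)$. Run through the points $\beta<\hat\beta$ of $G_j$ in decreasing order, and at each one replace the current value by the nearest point of $J(u,\beta)$. The final value is $\hat f_n$.

**Proof of Theorem 2.** Fix $L>[f]_\rho$ and $0<\varepsilon<1/4$. Write $V=V_\rho$, $B=B_\rho$ and $\tau=\sqrt{2(1+D)f(0)}$. All assertions below hold almost surely for large $j$.

*Step 1: the noise.* For large $j$, the grid $G_j$ lies in a compact neighbourhood $I$ of the closure of $\mathcal R$. We take $I$ so small that it contains no even integer other than possibly $\rho_+$, and that $a>1+d/\min I$. By Lemma 1, $K_\beta$ is continuous in $\beta\in I$ and the supports are uniformly bounded. Proposition 1 then applies, with $\gamma_0=\gamma(\min I)$, to all the kernel estimates used above.

Take first $y=\sqrt{2\ln t_j}$. The Borel–Cantelli lemma and (A1) give $T(t_j,\rho_-)=f(0)+O(e^{-ct_j})$. In particular, $\tau_j\to\tau$.

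Take next $y=\sqrt{2(1+D+2\eta_j)\ln u}$. Let $w\in U_j$ and $\beta\in G_j$, and let $(u,u')$ be one of the pairs $(w,w)$, $(w^+,w)$, $(w^+,w^+)$. By (5), the failure probabilities in epoch $j$ add up to at most $9t_j^{-\eta_j}\le9e^{-j^{1/4}}$, which is summable. Consequently, for all these choices,
$$|T(u,u',\beta)-\mathbb ET(u,u',\beta)|\le(1-c\eta_j)\,e^{-(u-u')/2}s(u',\beta).\tag{6}$$

*Step 2: the bias.* Put $b(u,\beta)=\mathbb ET(u,\beta)-f(0)$. Define $h_*(u)$ and $r(u)$ by
$$L\sqrt V\,h_*(u)^{\rho+d/2}=\tau e^{-u/2},\qquad r(u)=Lh_*(u)^\rho.$$
Thus $h_*(u)=c_*e^{-u/(2\rho+d)}$ for a constant $c_*>0$, and
$$(B+V)\,r(u)=C_\rho\big(L,(1+D)f(0)\big)\,e^{-\gamma u/2}.\tag{7}$$

Let $A$ be a large constant. The *window* $W_j$ is the set of multiples of $1/(jt_j)$ within distance $A/t_j$ of $\rho$. For large $j$ it is contained in $G_j$. For $\beta\in W_j$, put
$$\zeta(\beta)=c_*^{-1}\exp\Big(\frac{2t_j(\beta-\rho)}{(2\rho+d)^2}\Big).$$
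Uniformly in $\beta\in W_j$ and $t_j\le u\le t_{j+1}+\ln j$, we have $h(u,\beta)\sim\zeta(\beta)h_*(u)$. The kernel $K_\beta$ reproduces the polynomials of degree less than $\rho$, and it tends to $K_\rho$. Hence, uniformly,
$$s\sim V\zeta^{-d/2}r,\qquad\theta\sim B\zeta^{-d/2}r,\qquad|b|\le(1+o(1))B\zeta^\rho r.\tag{8}$$

Now let $\beta\in G_j$ lie below the window, and let $2m<\rho\le2m+2$. There are two cases.

If $\beta>2m$, then $|b|\le Ch^\rho$ and $\theta\ge ch^\beta$, where $h=h(u,\beta)$ and the constants do not depend on $A$. Also $h^{\rho-\beta}\le e^{-cA}$ and $h\le e^{-cA}h(u,\rho)$. For large $A$ this gives
$$|b|\le\theta/2\quad\text{and}\quad|b|\le Br.\tag{9}$$

If $\beta<2m$, then $2m'<\beta<2m'+2\le2m$ for some integer $m'$, and $\beta$ stays a fixed distance from $2m'+2$. Near $0$, the density is a polynomial of degree at most $2m'+1$ plus $O(|z|^{2m'+2})$. Thus $|b|\le Ch^{2m'+2}$, and
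$$|b|\le e^{-ct_j}s.\tag{10}$$

We fix $A$ so that (9) holds, so that $\zeta\le1/2$ at the bottom of the window, and so that $\zeta^{d/2}\ge2$ at its top point $\beta^\dagger$. Let $\beta_*$ be the largest point of $W_j$ with $\zeta\le1$. Then $\zeta(\beta_*)\to1$.

*Step 3: the alarms.* Let $\beta\le\beta^\dagger$. By (8)–(10), $|b(w^+,\beta)|\le Cs(w^+,\beta)$. Moreover, $s(w^+,\beta)=j^{-\beta/(2\beta+d)}s(w,\beta)$. Together with (6), this gives, uniformly,
$$\Delta(w,\beta)=|b(w,\beta)|+o(\theta(w,\beta)).\tag{11}$$
By (8)–(11), there are no alarms below the window, and none at points of the window with $\zeta\le1-\varepsilon$. It follows that either $\hat\beta$ lies above the window, or $\hat\beta\in W_j$ and $\zeta(\hat\beta)\ge1-2\varepsilon$. In both cases no exponent $\beta\le\hat\beta$ is flagged.

Call a pair $(w,\beta)\in U_j\times W_j$ *large* if
$$|b(w,\beta)|>(1+\varepsilon)B\zeta(\beta)^{-d/2}r(w).$$
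This notion is deterministic. By (8) and (11), every large pair is an alarm.

*Step 4: the exceptional times.* For $\beta\in W_j$, let $w(\beta)$ be the first $w\in U_j$ for which $(w,\beta)$ is large, if there is one. Put
$$E_j=U_j\cap\bigcup_{\beta\in W_j}[w(\beta),\,w(\beta)+\ln j).$$
This set is deterministic, and $|E_j|\le Cj^3$. Apply Proposition 1 with $y=\varepsilon\sqrt{\ln u}$. Since $\sum_jj^3t_j^{-\varepsilon^2/2}<\infty$, we obtain
$$|T(u,\beta_*)-\mathbb ET(u,\beta_*)|\le\varepsilon\,s(u,\beta_*)\qquad\text{for all }u\in E_j.\tag{12}$$

*Step 5: conclusion.* Fix $u\in U_j$. Put
$$R=(1+2\varepsilon)(1-2\varepsilon)^{-d/2}(B+V)\,r(u),\qquad\mathcal J=[f(0)-R,\ f(0)+R].$$
Call $\beta$ *harmless* if $J(u,\beta)$ meets $\mathcal J$. Projection onto such an interval maps $\mathcal J$ into itself.

By (6), $J(u,\beta)$ contains $f(0)+b(u,\beta)$. In the situation of (10), the margin in (6) shows that it even contains $f(0)$. In view of (8) and (9), all $\beta\le\beta_*$ are therefore harmless. It suffices to find a stage at which the current value lies in $\mathcal J$ and after which all exponents are harmless.

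(a) Suppose $\hat\beta\le\beta_*$. Then $1-2\varepsilon\le\zeta(\hat\beta)\le1$. By (6) and (8), the starting value has error at most $|b|+s\le R$.

(b) Suppose $\hat\beta>\beta_*$ and $u\in E_j$. By (12) and (8), the error after projection onto $J(u,\beta_*)$ is at most $|b|+(1+\varepsilon)s\le R$.

(c) Suppose $\hat\beta>\beta_*$ and $u\notin E_j$. Consider $\beta_*<\beta\le\min(\hat\beta,\beta^\dagger)$. If $(u,\beta)$ were large, we would have $w(\beta)+\ln j\le u$, and $\beta$ would be flagged. This is impossible, so
$$|b(u,\beta)|\le(1+\varepsilon)B\zeta(\beta)^{-d/2}r(u),\qquad\text{where }\zeta(\beta)>1.$$
All these exponents are harmless. If $\hat\beta\le\beta^\dagger$, the starting value has error at most $|b|+s\le R$. If $\hat\beta>\beta^\dagger$, the error after projection onto $J(u,\beta^\dagger)$ is at most $|b|+2s$. This is at most $R$ because $\zeta(\beta^\dagger)^{d/2}\ge2$.

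In every case $|\hat f_n-f(0)|\le R$. Now use (7), and let $\varepsilon\downarrow0$ and $L\downarrow[f]_\rho$ along sequences. ∎

### 4.3. The lower bound for unknown regularity

The next result does not need (A3).

**Theorem 3.** *Suppose that an estimator has a finite price at some $\bar\rho>0$. Then, for every $D\ge0$,*
$$\dim_P\{\rho\in(0,\bar\rho):\ \pi_\rho\le1+D\}\le D.$$

**Proof.** Denote this set by $\mathcal S$, and suppose that $D<D'<D''<\dim_P\mathcal S$. Choose $\rho_0>0$ with $\dim_P(\mathcal S\cap[\rho_0,\bar\rho))>D''$. Then choose $\delta\in(0,1/2)$ so small that
$$\frac{1+D'}{1-\delta}<1+D'',\qquad(1-\delta)^2\Big(\frac{1+D'}{(1+\delta)(1+D)}\Big)^{\gamma(\rho_0)/2}>1.\tag{13}$$
We use Lemma 2 and the countable stability of $\dim_P$. They give a compact interval $I\subset[\rho_0,\bar\rho)$ with $\dim_P(\mathcal S\cap I)>D''$, and a single function $g$ that satisfies Lemma 2 for all $\rho\in I$.

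For $\rho\in I$ and large $n$, put $g_{n,\rho}=A\,g(\cdot/h)$. The *rational* numbers $A\le h^\rho$ and $h$ are chosen so that, uniformly in $\rho\in I$,
$$A\sim h^\rho,\qquad n\|g_{n,\rho}\|_2^2\sim2(1+D')\ln\ln n.$$
Then, uniformly in $\rho\in I$,
$$g_{n,\rho}(0)\ge(1-\delta-o(1))\,C_\rho(1,1+D')\Big(\frac{\ln\ln n}n\Big)^{\gamma/2},\qquad\ln h=-\frac{\ln(n/\ln\ln n)}{2\rho+d}+O(1).\tag{14}$$

Let $\mathcal D$ be the set of densities $f_*=f_0+\sum_iA_ig(\cdot/h_i)$, where the sum is finite, the $A_i$ and $h_i$ are rational, and $\|f_*-f_0\|_\infty<\delta$. This set is countable, and each of its members is a polynomial near $0$. If $f_*\in\mathcal D$, then $f_*+g_{n,\rho}\in\mathcal D$ for large $n$. We write $\mathbb P_f$ for the law of independent observations from $f$.

*Step 1: a uniform estimate near one density.* We claim that for each $\rho\in\mathcal S\cap I$ there are $f_*\in\mathcal D$ and $N$ such that, for all $n\ge N$,
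$$\mathbb P_{f_*+g_{n,\rho}}\Big(|\hat f_n-f_*(0)-g_{n,\rho}(0)|\le(1-\delta)g_{n,\rho}(0)\Big)\ge\tfrac12.\tag{15}$$

Suppose not. Starting from $f_0$, we can then choose recursively integers $n_k$, as large as we wish, such that $f_k=f_{k-1}+g_{n_k,\rho}$ belongs to $\mathcal D$ and
$$\mathbb P_{f_k}\Big(|\hat f_{n_k}-f_k(0)|>(1-\delta)g_{n_k,\rho}(0)\Big)>\tfrac12.$$
Let the $n_k$ grow so fast that the ratios of successive bandwidths tend to $0$, and that the limit $f=\lim f_k$ satisfies
$$n_k\|f-f_k\|_1\to0,\qquad\|f-f_k\|_\infty=o(g_{n_k,\rho}(0)).$$
By Lemma 2, $[f]_\rho\le1$. Also $1-\delta\le f(0)\le1+\delta$.

The laws of $n_k$ observations under $f$ and under $f_k$ have total variation distance tending to $0$. So, with $\mathbb P_f$-probability at least $1/2$, infinitely many of the events above occur. By (14) and (13), on that event
$$\mathcal E_\rho\ge(1-\delta)^2C_\rho(1,1+D')>C_\rho\big(1,(1+D)f(0)\big).$$
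This contradicts $\pi_\rho\le1+D$, and the claim follows.

There are only countably many pairs $(f_*,N)$. Hence one pair satisfies (15) for all $\rho$ in a set $\mathcal S_*\subset I$ of upper box dimension greater than $D''$. We fix this pair.

*Step 2: many nearly orthogonal alternatives.* For arbitrarily large $t$, the set $\mathcal S_*$ contains at least $t^{D''}$ points at mutual distances at least $1/t$. Keep every $\lceil\ln^2t\rceil$-th of these points. Pair each of them with each of the sample sizes
$$n=\lceil\exp(t+i\ln^2t)\rceil,\qquad0\le i\le t/\ln^2t.$$
This gives $M\ge t^{1+D''-o(1)}$ pairs $\nu=(n,\rho)$. For all of them, $\ln\ln n\sim\ln t$.

For distinct pairs $\nu=(n,\rho)$ and $\nu'=(n',\rho')$ with $n\le n'$, we have, uniformly,
$$n\int|g_\nu g_{\nu'}|\to0.\tag{16}$$
If $n<n'$, the Cauchy–Schwarz inequality bounds the left side by $C\sqrt{n/n'}\,\ln t$. If $n=n'$, it is at most $C(h/h')^{d/2}\ln t$, where $h\le h'$ are the two bandwidths, and (14) gives $h/h'\le Ce^{-c\ln^2t}$. Both bounds tend to $0$.

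*Step 3: large errors at the smooth density.* Define the likelihood ratios
$$\Lambda_\nu=\prod_{i\le n}\Big(1+\frac{g_\nu}{f_*}(X_i)\Big).$$
Under $f_*+g_\nu$, the variable $\ln\Lambda_\nu$ has variance $O(\ln t)$. Its mean is
$$(1+o(1))\frac n2\int\frac{g_\nu^2}{f_*}\le(1+o(1))\frac{1+D'}{1-\delta}\ln t.$$
By (13) and Chebyshev's inequality, $\mathbb P_{f_*+g_\nu}(\Lambda_\nu>M)\to0$ uniformly in $\nu$. Together with (15), this shows that the event
$$H_\nu=\{\hat f_n-f_*(0)\ge\delta g_\nu(0),\ \Lambda_\nu\le M\}$$
has probability at least $1/3$ under $f_*+g_\nu$, for large $t$.

Put $Z=M^{-1}\sum_\nu\Lambda_\nu\mathbf 1_{H_\nu}$. Then $\mathbb E_{f_*}Z\ge1/3$. The diagonal terms contribute at most $1$ to $\mathbb E_{f_*}Z^2$. For distinct pairs, (16) gives
$$\mathbb E_{f_*}\Lambda_\nu\Lambda_{\nu'}=\Big(1+\int\frac{g_\nu g_{\nu'}}{f_*}\Big)^{\min(n,n')}=1+o(1).$$
Hence $\mathbb E_{f_*}Z^2\le3$, and the Cauchy–Schwarz inequality gives $\mathbb P_{f_*}(Z>0)\ge1/27$.

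Let $\rho_1=\max I<\bar\rho$. By (14), with $\mathbb P_{f_*}$-probability at least $1/27$ there is an $n\ge e^t$ such that
$$\hat f_n-f_*(0)\ge c\,(\ln\ln n/n)^{\gamma(\rho_1)/2}.$$
The constant $c$ does not depend on $t$, and $t$ can be arbitrarily large. So this inequality holds infinitely often with probability at least $1/27$, and $\mathcal E_{\bar\rho}=\infty$ on that event.

But $f_*$ is a polynomial near $0$, so $[f_*]_{\bar\rho}<\infty$. This contradicts the finiteness of the price at $\bar\rho$. ∎

### 4.4. Applications

**Corollary 1.**

1. *For every $\rho>0$, the smallest price of an estimator at $\rho$ is $1$, and it is attained.*
2. *Formula (2) holds under (A3). The infimum is attained when $\mathcal R$ is countable, where it equals $1$. It is also attained when $\mathcal R$ contains a nondegenerate interval, where it equals $2$.*
3. *An estimator with a finite price at $\bar\rho$ has price at least $2$ at Lebesgue almost every $\rho<\bar\rho$.*

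**Proof.** Assertion 1 follows from Theorem 1, and from Theorem 2 with $\mathcal R=\{\rho\}$ and $D=0$.

For assertion 2, Theorem 2 applies with every $D>\dim_P\mathcal R$. It also applies with $D=0$ if $\mathcal R$ is countable, and with $D=1$ in all cases.

Conversely, suppose that $\pi_\rho\le1+D$ on $\mathcal R$. Then $D\ge0$ by Theorem 1. Theorem 3 gives $\dim_P(\mathcal R\cap(0,\bar\rho))\le D$ for each $\bar\rho\in\mathcal R$. Countably many of these sets cover $\mathcal R$, up to one point. Hence $\dim_P\mathcal R\le D$.

Assertion 3 follows from Theorem 3 with $D=1-1/m$, $m\ge1$, since a set of packing dimension less than $1$ is Lebesgue null. ∎

**Example 2.** Let $d=1$ and $\mathcal R=\{2\}$. By Example 1, the optimal bound is
$$\limsup_{n\to\infty}\Big(\frac n{\ln\ln n}\Big)^{2/5}|\hat f_n-f(0)|\le\Big(\frac{15f(0)}8\Big)^{2/5}[f]_2^{1/5}\quad\text{a.s.}$$
No knowledge of $[f]_2$ is needed to attain it.

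**Example 3.** One estimator has price $1$ at all rational exponents in $[1,2]$. For the whole interval $[1,2]$, the best uniform price is $2$. For the middle-thirds Cantor set in $[1,2]$, it is $1+\ln2/\ln3$.

**Remark 2.** Assumption (A3) is used in (10). A kernel that is optimal at an even integer can have a bias as large as its noise, even at a very smooth density. We do not determine the optimal constant at an even integer when larger exponents are also allowed.
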